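# The Memory–Tracking Exponent of Smooth Local Algorithms for Network Utility Maximization under Shallow Markov Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Lau and Cheng bounded the error with which a primal-dual algorithm tracks the optimum of a network utility maximization (NUM) problem over Markov fading channels. Their bound is $\mathcal O(\rho)$, where $\rho=\overline T/\overline N$ is the update interval divided by the mean sojourn time, but its constant depends on the network. We determine the best order that can hold uniformly over networks. We consider smooth, time-invariant, locally convergent algorithms that store $m$ real numbers per link and use one local rule at all links and network sizes. The rate error is measured relative to the movement of the primal-dual optimum, in the limit of shallow fading. For every fixed $m$ and communication radius, the optimal order is $\Theta(\rho^{1-1/(2m)})$. The lower bound holds on rings with one fading link and allows vector messages and channel-dependent gains. An explicit algorithm with scalar prices attains it on all nondegenerate, suitably normalized networks with linear capacity constraints. Thus every additional stored number improves the exponent, and no fixed memory reaches $\mathcal O(\rho)$. We also give sparse networks on which no stable positive definite block-diagonal scaling of the price gradient improves on $\sqrt\rho$, even when a block may contain half of the links.**

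## I. Introduction

Distributed algorithms for network utility maximization (NUM) adjust link prices and flow rates by exchanging messages [1], [2]. In a wireless network the capacities change during this exchange, so the algorithm follows a moving optimum. Chen, Lau and Cheng [3] analyzed a primal-dual scaled gradient algorithm (PDSGA) over a finite-state Markov channel (FSMC). They bounded its expected absolute error (EAE) by

$$\mathrm{EAE}\le \frac{\beta}{1-\beta}\,\delta\rho,\qquad \rho=\overline T/\overline N. \tag{1}$$

Here $\overline T$ is the update interval, $\overline N$ is the mean sojourn time, $\delta$ is the largest distance between two primal-dual optima, and $\beta<1$ is an assumed contraction modulus. They also proposed block-diagonal scaling matrices to reduce $\beta$. Since $\beta$ depends on the network, two questions remain.

- **Which order is possible without a network-dependent constant?** A local rule is usually fixed before the size and conditioning of the network are known. One would like a guarantee in terms of $\delta$ and $\rho$ alone.
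- **Which resource improves that order?** Links can cooperate in larger groups, as in [3], or each link can remember more of its past.

Earlier work might suggest that memory is of limited use. For static symmetric linear iterations with a known spectral interval, one extra memory slot already gives the best guaranteed rate [4]. Time-invariant methods that know only the smoothness constant cannot achieve acceleration on smooth convex functions [5]. The accelerated NUM method of [6] uses an iteration counter and addresses a fixed problem. The tracking results of [7], [8] assume strong convexity with known conditioning, which the dual of a NUM problem does not have uniformly. Closest to our method are [9], [10], which use Fourier analysis on tori to find limits of local feedback. They concern noise amplification under static or locally first-order dynamic feedback.

In this paper, we answer both questions for smooth, time-invariant local algorithms under shallow fading. With $m$ registers per link and a fixed communication radius, the optimal uniform bound on the rate error is $\delta\rho^{1-1/(2m)}$, up to factors polynomial in $m$. The exponents are therefore $1/2,\,3/4,\,5/6,\dots$. The lower bound places no restriction on how registers are used or which of them are exchanged. The matching algorithm is a form of aggregated momentum [11]; the architecture is due to that work, while the tuning and the tracking guarantee are derived here. In contrast, positive definite block-diagonal scaling of the price gradient leaves the worst-case exponent at $1/2$.

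Section II describes the model, and Section III gives the lower bound. Section IV treats the matching algorithm and block scaling. Section V discusses the scope of the results, and Section VI concludes. Proofs are in the appendices.

*Notations*: $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_1$ is the sum of the absolute values of the entries or coefficients. The letter $C$ denotes universal positive constants that may change between occurrences. The *decay rates* of a matrix are the numbers $-\log|\nu|$, where $\nu$ ranges over its eigenvalues with multiplicity and $-\log 0=\infty$.

## II. System Model

### A. Network Utility Maximization with Fading Capacities

Consider $L$ links and a $0/1$ routing matrix $\mathbf A$ with one row per link and one column per flow.

*Problem 1 (Flow Control):* Given capacities $\mathbf c$,

$$\underset{\mathbf x\ge \mathbf 0}{\text{maximize}}\ \sum_f U_f(x_f)\quad\text{subject to}\quad \mathbf A\mathbf x\le\mathbf c. \tag{2}$$

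Let $\mathbf y^*(\mathbf c)=(\mathbf x^*(\mathbf c),\boldsymbol\lambda^*(\mathbf c))$ denote the optimal rates and prices. We call a network with nominal capacities $\bar{\mathbf c}$ *regular* if the following hold.

- (A1) Each $U_f$ is twice continuously differentiable, with $U_f''<0$.
- (A2) $\mathbf A$ has full row rank, and all optimal rates and prices at $\bar{\mathbf c}$ are positive.
- (A3) The matrices $\mathbf W=\mathrm{diag}\{-1/U_f''(x_f^*(\bar{\mathbf c}))\}$ and $\mathbf H=\mathbf A\mathbf W\mathbf A^T$ have norm at most one.

Assumption (A3) fixes the unit of utility. The smallest eigenvalue of $\mathbf H$ may be arbitrarily small. By the implicit function theorem, $\mathbf y^*$ is $C^1$ near $\bar{\mathbf c}$, with derivatives at $\bar{\mathbf c}$ given by

$$\partial\boldsymbol\lambda^*/\partial\mathbf c=-\mathbf H^{-1},\qquad \partial\mathbf x^*/\partial\mathbf c=\mathbf W\mathbf A^T\mathbf H^{-1}. \tag{3}$$

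### B. Finite State Markov Channel Model

The capacities are $\bar{\mathbf c}+\eta\boldsymbol\xi$, where $\eta>0$ is the fading depth.

- (A4) $\boldsymbol\xi$ is a stationary FSMC taking at least two values in $\mathbb R^L$. It changes value in a given slot with probability at most $1/\overline N$.

Updates occur every $\overline T$ slots, and $\boldsymbol\xi(k)$, $\mathbf c(k)$ denote the values at update $k$. Throughout,

$$\rho=\overline T/\overline N\le 1/2,\qquad n=\lfloor1/\rho\rfloor .$$

Our lower bounds use only *single-link fading*: $\xi_0\in\{0,1\}$ flips independently in each slot with probability $1/\overline N$, and all other coordinates are zero.

### C. Example: The Two-Hop Ring

For odd $L\ge3$, the ring $\mathcal R_L$ has links and flows indexed by $\mathbb Z/L\mathbb Z$. Flow $l$ uses links $l$ and $l+1$, so $(\mathbf A\mathbf x)_l=x_{l-1}+x_l$. We take $U_l(x)=16\log(1+x)$ and $\bar c_l=2$. Then $\mathbf A$ is invertible, $x_l^*=1$, $\lambda_l^*=4$ and $\mathbf W=\mathbf I/4$, so the ring is regular. It is the flow control problem of [3] with one subband, no interference and every transmitter at full power.

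### D. Distributive Algorithms with Finite Memory

*Definition 1 (Smooth Local Algorithm):* Let $m,R\ge1$ be integers. An $(m,R)$-algorithm keeps a state $\mathbf s_l\in\mathbb R^m$ for each link and evolves by

$$\mathbf s(k)=\Phi(\mathbf s(k-1),\mathbf c(k)),\qquad \mathbf x(k)=\Psi(\mathbf s(k-1),\mathbf c(k)). \tag{4}$$

The maps may depend on $\overline T$ and $\overline N$, and must satisfy the following.

- (P1) *Smoothness and stability.* They are $C^1$ near a point $(\bar{\mathbf s},\bar{\mathbf c})$ with $\Phi(\bar{\mathbf s},\bar{\mathbf c})=\bar{\mathbf s}$, at which $\partial\Phi/\partial\mathbf s$ has spectral radius less than one.
- (P2) *Correctness.* For constant $\mathbf c$ near $\bar{\mathbf c}$, the fixed point near $\bar{\mathbf s}$ outputs $\mathbf x^*(\mathbf c)$.
- (P3) *Locality.* On $\mathcal R_L$ with $L\ge2R+3$, the $l$th components of $\Phi,\Psi$ are functions of the states and capacities at positions $l-R,\dots,l+R$. These functions and $\bar{\mathbf s}_l$ are the same for all $l$ and $L$.

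On the ring, anything stored by flow $l$ counts as part of $\mathbf s_l$. The dual gradient algorithm [2] has $m=1$. A stable PDSGA for Problem 1 has $m=2$ when its scalings couple only nearby variables and follow a common smooth local rule.

*Definition 2 (Tracking Gain):* Start from $\mathbf s(-1)=\bar{\mathbf s}$. Let

$$\mathrm{EAE}=\limsup_{k\to\infty}\mathbb E\|\mathbf x(k)-\mathbf x^*(\mathbf c(k))\|,$$

and let $\delta$ be the diameter of the set of optima $\mathbf y^*$ over the channel states, as in [3]. The *tracking gain* is $\mathcal G=\lim_{\eta\to0}\mathrm{EAE}/\delta$.

The error in [3] also includes the prices, so our lower bounds apply to that error as well.

## III. Lower Bound on the Tracking Error

### A. Small-Signal Analysis

Linearize (4) at $(\bar{\mathbf s},\bar{\mathbf c})$. Let $\mathbf E_t\mathbf a$ be the error $\mathbf x^*-\mathbf x$ of the linearized system $t$ updates after a capacity step $\mathbf a$. Put $\delta_1=\lim_{\eta\to0}\delta/\eta$, which is positive by (3).

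*Lemma 1 (Gain and Step Response):* Under (A1)–(A4), (P1) and (P2),

$$\mathcal G=\frac1{\delta_1}\,\mathbb E\Big\|\sum_{t\ge0}\mathbf E_t\big(\boldsymbol\xi(-t)-\boldsymbol\xi(-t-1)\big)\Big\|. \tag{5}$$

Under single-link fading, let $\boldsymbol\varepsilon_t$ be the error after a unit step at link $0$. Then

$$\mathcal G\ge\frac{\rho}{8\delta_1}\sum_{t<n}\|\boldsymbol\varepsilon_t\|. \tag{6}$$

*Proof:* See Appendix A. ■

### B. Time Scales of a Local Algorithm

On the ring, each spatial frequency $\theta$ evolves by an $m\times m$ matrix $\mathbf M(\theta)$. The next lemma shows that a range of time scales missing at $\theta=0$ is still missing nearby. It requires no bound on the coefficients of the algorithm.

*Lemma 2 (Persistence of a Gap):* Let $\mathbf M(\theta)=\sum_{|j|\le R}\mathbf M_je^{\mathrm ij\theta}$, with real $m\times m$ matrices $\mathbf M_j$, have spectral radius at most one for all real $\theta$. Suppose that $\mathbf M(0)$ has no decay rate in $(\gamma_-,\gamma_+)$, where $0<200m^2\gamma_-\le\gamma_+\le1$. Then for real $\theta$ with

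$$|\theta|\le\theta_0\triangleq\frac{\sqrt{\gamma_-\gamma_+}}{4\cdot10^4\,m^4R}, \tag{7}$$

all decay rates of $\mathbf M(\theta)$ lie in $[0,12m\gamma_-]\cup[\gamma_+/(20m),\infty]$.

*Proof:* See Appendix B. ■

A slow mode need not be visible in the output. The following lemma gives a condition under which it is.

*Lemma 3 (Persistence of a Response):* Let $r_t=\mathbf u^T\mathbf M^t\mathbf v$, where the complex $m\times m$ matrix $\mathbf M$ has all decay rates in $[0,\alpha]\cup[\alpha',\infty]$, with $0<\alpha<\alpha'$. Let $\tau=2m\lceil\log(8m)/\alpha'\rceil$, and let $J\ge1$ be an integer with $m^3J\alpha\le1$. Then

$$\sum_{t<\tau}|r_t-1|\le\frac\tau8\quad\Longrightarrow\quad\sum_{t<\tau+m^3J}|r_t|\ge\frac{J}{4e^3m^3}. \tag{8}$$

*Proof:* See Appendix C. ■

### C. Order of Growth of the Tracking Error

*Theorem 1 (Lower Bound for $m$ Registers):* For every $(m,R)$-algorithm there is an odd $L$ such that, on $\mathcal R_L$ with single-link fading,

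$$\mathcal G\ \ge\ \frac{\rho^{\,1-1/(2m)}}{C\,m^{11}R}. \tag{9}$$

The algorithm needs to be defined only on the rings.

*Proof:* See Appendix D. ■

*Remark 1 (Origin of the Exponent):* Correctness forces one decay rate of $\mathbf M(0)$ to be zero. The other $m-1$ must leave a gap of ratio $\rho^{-1/m}$ in $[\rho,1]$. A ring whose lowest frequency is near the geometric center of this gap loses the square root of that ratio. The radius $R$ affects only the constant.

## IV. Tracking Error Optimization: Memory and Scaling

### A. A Price Algorithm with $m$ Registers

Let $p_j=\rho^{j/m}$ for $0\le j\le m$. Link $l$ stores its price $\lambda_l$ and $m-1$ numbers $v_{l1},\dots,v_{l,m-1}$. At update $k$, each flow maximizes $U_f(x)-x\,(\mathbf A^T\boldsymbol\lambda(k))_f$ over $x\ge0$. Each link measures its excess load $u_l(k)=(\mathbf A\mathbf x(k))_l-c_l(k)$ and sets

$$\lambda_l(k+1)=\Big[\lambda_l(k)+\frac{u_l(k)}m+\frac1m\sum_{j=1}^{m-1}\Big(\frac{(2+p_j)\,u_l(k)}{(1+p_j)^2}+\frac{2\,v_{lj}(k)}{(1+p_j)^3}\Big)\Big]^+, \tag{10}$$

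$$v_{lj}(k+1)=\frac{1-p_j}{1+p_j}\,v_{lj}(k)+u_l(k). \tag{11}$$

The messages are those of the dual gradient algorithm, and the coefficients depend only on $m$ and $\rho$.

*Theorem 2 (Matching Upper Bound):* The iteration (10)–(11) is an $(m,1)$-algorithm. On every regular network and for every channel satisfying (A4),

$$\mathcal G\le C\,m^4\rho^{\,1-1/(2m)}. \tag{12}$$

*Proof:* See Appendix E. ■

*Corollary 1 (Memory–Tracking Tradeoff):* Fix $R$. Let $\mathcal G_m^*$ be the infimum, over $(m,R)$-algorithms, of the worst-case gain over regular networks and channels satisfying (A4). As $\rho\to0$:

1. For fixed $m$, $\mathcal G_m^*=\Theta(\rho^{1-1/(2m)})$.
2. For fixed $a\ge5$, the least $m$ with $\mathcal G_m^*\le\rho\log^a(1/\rho)$ is $\Theta\big(\log(1/\rho)/\log\log(1/\rho)\big)$.

*Proof:* The first claim combines (9) and (12). For the second, put $\ell=\log(1/\rho)$. Taking $m=\lceil\ell/\log\ell\rceil$ in (12) gives gain at most $C\rho\ell^{9/2}$. Conversely, if some $m\le\ell$ suffices, then (9) gives $\ell/(2m)\le(a+11)\log\ell+\log(CR)$. ■

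### B. Block-Diagonal Scaling Matrices

Condition (P3) excludes scalings that are designed for a particular network or partition. We treat these separately. Let the flows respond optimally to prices, as in [3, Sec. II-E], and consider

$$\boldsymbol\lambda(k+1)=\big[\boldsymbol\lambda(k)+\boldsymbol\Lambda\,(\mathbf A\mathbf x(k)-\mathbf c(k))\big]^+. \tag{13}$$

The symmetric positive definite matrix $\boldsymbol\Lambda$ may be any $C^1$ function of all prices and capacities, chosen with full knowledge of the network.

*Theorem 3 (Limit of Block Scaling):* There is a regular network with $L=2\lceil1/\rho\rceil$ links, at most two links per flow and at most four flows per link, with the following property. Partition the links into groups of size at most $L/2$, and let $\boldsymbol\Lambda$ be block diagonal for this partition. If (13) satisfies (P1), then under single-link fading

$$\mathcal G\ge\sqrt\rho/C .$$

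On the same network, $\boldsymbol\Lambda=\mathbf I$ gives $\mathcal G\le C\sqrt\rho$, and $\boldsymbol\Lambda=\mathbf H^{-1}$ gives $\mathcal G\le\rho$.

*Proof:* See Appendix F. ■

*Remark 2 (Sparsity and Block Structure):* The block design in [3] is motivated by sparsity of the Hessian. For (13), Theorem 3 shows that sparsity alone is insufficient. The best block scaling can be within a constant factor of no scaling, while the full inverse Hessian is better by a factor of order $\rho^{-1/2}$ or more.

## V. Comparisons and Discussions

Table I states the results as a tradeoff with message passing overhead. The last column gives the order of the number of updates per sojourn time needed for a worst-case gain $\epsilon$.

**TABLE I. Optimal Worst-Case Orders under Shallow Fading**

| Algorithm class | Gain | $\overline N/\overline T$ |
|---|---|---|
| Update (13), blocks of size at most $L/2$ | $\rho^{1/2}$ | $\epsilon^{-2}$ |
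| Smooth local, one register | $\rho^{1/2}$ | $\epsilon^{-2}$ |
| Smooth local, two registers | $\rho^{3/4}$ | $\epsilon^{-4/3}$ |
| Smooth local, $m$ registers ($m$ fixed) | $\rho^{1-1/(2m)}$ | $\epsilon^{-2m/(2m-1)}$ |

These results are compatible with an $\mathcal O(\rho)$ error on each fixed network, because the hard network depends on $\rho$. They show that no algorithm in our class with fixed $m$ and $R$ satisfies (1) with a network-independent constant.

Two restrictions should be kept in mind. First, Theorem 1 does not cover restarts, event triggers or time-varying stepsize schedules. Some regularity is necessary for counting real registers to be meaningful, since discontinuous maps can encode several numbers in one. Second, Theorem 2 concerns the limit $\eta\to0$, and the depth at which that limit becomes accurate may depend on the network. We make no claim about deep fades that change the set of bottleneck links.

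## VI. Conclusions

For smooth, time-invariant local NUM algorithms under shallow Markov fading, $m$ registers per link give the optimal network-independent tracking exponent $1-1/(2m)$. Scalar price messages suffice to attain it. Block-diagonal scaling of the price gradient does not improve the worst-case exponent, whereas each additional register does.

## Appendix A: Proof of Lemma 1

By (P1), there is a norm in which $\Phi(\cdot,\mathbf c)$ is a uniform contraction near $(\bar{\mathbf s},\bar{\mathbf c})$. For small $\eta$, every trajectory therefore stays within $\mathcal O(\eta)$ of $\bar{\mathbf s}$. The linearization remainder is $o(\eta)$ at each update, and by contraction its accumulated effect is $o(\eta)$, uniformly in time and in the channel path. By (P1) and (P2), $\mathbf E_t$ decays geometrically. Superposing step responses and using stationarity gives (5).

Under single-link fading, the sampled channel flips independently at each update with probability $q=\frac12\big(1-(1-2/\overline N)^{\overline T}\big)\in[\rho/2,\rho]$. If $t_1<t_2<\cdots$ are the ages of the flips, the sum in (5) is $\pm(\boldsymbol\varepsilon_{t_1}-\boldsymbol\varepsilon_{t_2}+\cdots)$.

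Let $\mathbf Y$ be the corresponding alternating sum over flips of age at least $n$. It is independent of the more recent flips. Keeping only the events with zero or one recent flip gives

$$\delta_1\mathcal G\ge(1-q)^n\Big(\mathbb E\|\mathbf Y\|+q\sum_{t<n}\mathbb E\|\boldsymbol\varepsilon_t-\mathbf Y\|\Big)\ge(1-q)^n\,q\sum_{t<n}\|\boldsymbol\varepsilon_t\|,$$

where the last step uses $qn\le1$. Since $(1-q)^n\ge(1-\rho)^{1/\rho}\ge1/4$, (6) follows.

## Appendix B: Proof of Lemma 2

The trigonometric polynomial $\mathrm{tr}\,\mathbf M(\theta)^t$ has degree at most $Rt$ and modulus at most $m$ on the real line. By the maximum principle, its modulus is at most $me^{Rt|\mathrm{Im}\,\theta|}$ for complex $\theta$. Taking the upper limit of $t$th roots shows that $\mathbf M(\theta)$ has spectral radius at most $e^{R|\mathrm{Im}\,\theta|}$.

Set

$$d=\lceil1/\gamma_+\rceil,\quad b=\frac1{10m},\quad a=b^2,\quad \varrho=1+3a,\quad r=\frac a{Rd},\quad \kappa=\frac{\gamma_-}{\gamma_+}.$$

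Each eigenvalue $\omega_j$ of $\mathbf M(0)^d$ satisfies either $|\omega_j|\le1/e$ or $1\ge|\omega_j|\ge e^{-2\kappa}\ge1-a$. For complex $|\theta|\le r$, the eigenvalues of $\mathbf M(\theta)^d$ have modulus at most $e^a\le1+2a$.

*Step 1: No eigenvalue crosses the circle $|w|=1-b$.* Let

$$Q(w,\theta)=\frac{\det(w\mathbf I-\mathbf M(\theta)^d)}{\det(w\mathbf I-\mathbf M(0)^d)}.$$

For $|w|=\varrho$, this is analytic and nonzero on $|\theta|\le r$. Also $Q(w,0)=1$ and $|Q|\le(3/a)^m\le e^{6m^2}$. The Borel–Carathéodory inequality gives $|\log Q|\le24m^2|\theta|/r$ for $|\theta|\le r/2$. Hence

$$|Q-1|\le0.13\quad\text{for } |w|=\varrho,\ \ |\theta|\le\theta_1\triangleq r/(200m^2).$$

Define $V(w)=\prod_j\varrho(w-\omega_j)/(\varrho^2-\bar\omega_jw)$. Then $(Q-1)V$ is analytic on $|w|\le\varrho$, and $|V|=1$ on the boundary. Thus $|(Q-1)V|\le0.13$ inside. On $|w|=1-b$,

$$|V(w)|^{-2}=\prod_j\Big(1+\frac{(\varrho^2-|w|^2)(\varrho^2-|\omega_j|^2)}{\varrho^2|w-\omega_j|^2}\Big)\le(1+34b)^m<36.$$

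To check the inequality, note that $\varrho^2-|w|^2\le3b$. A small $\omega_j$ has $|w-\omega_j|\ge1/2$. A large one has $|w-\omega_j|\ge0.9b$ and $\varrho^2-|\omega_j|^2\le9b^2$. It follows that $|Q-1|<1$, and hence $Q\ne0$, on this circle.

*Step 2: The outer eigenvalues lose modulus only to second order.* By Step 1, the product $\Pi(\theta)$ of the eigenvalues of $\mathbf M(\theta)^d$ outside the circle is analytic on $|\theta|\le\theta_1$. It satisfies $|\Pi|\le e^{ma}\le2$. The function $g(\theta)=\Pi(\theta)\Pi(-\theta)$ is even, so Schwarz's lemma gives $|g(\theta)-g(0)|\le8|\theta|^2/\theta_1^2$.

For real $\theta$ we have $\mathbf M(-\theta)=\overline{\mathbf M(\theta)}$, so $g=|\Pi|^2$. Since $\theta_0\le\theta_1\sqrt\kappa$, every real $|\theta|\le\theta_0$ satisfies

$$|\Pi(\theta)|^2\ge1-4m\kappa-8\kappa\ge e^{-24m\kappa}.$$

Every factor of $\Pi$ has modulus at most one, so each has modulus at least $e^{-12m\kappa}$. The corresponding decay rates of $\mathbf M(\theta)$ are at most $12m\kappa/d\le12m\gamma_-$. The remaining decay rates are at least $b/d\ge\gamma_+/(20m)$.

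## Appendix C: Proof of Lemma 3

We use annihilating polynomials, as in the power sum method of Turán and Halász [12, Ch. 5]. Call an eigenvalue *slow* if its decay rate is at most $\alpha$, and *fast* otherwise. Put $d=\tau/(2m)$ and

$$F(w)=\prod_{\nu\text{ fast}}\frac{w^d-\nu^d}{1-\nu^d}=\sum_iF_iw^i,\qquad f_t=\sum_iF_i\,r_{t+i}.$$

Fast eigenvalues satisfy $|\nu|^d\le1/(8m)$, so $\|F\|_1\le2$. Also $F(1)=1$ and $\deg F\le\tau/2$. The hypothesis of (8) gives $\sum_{t<\tau/2}|f_t-1|\le\tau/4$, so $|f_{t_0}|\ge1/2$ for some $t_0<\tau/2$. By the Cayley–Hamilton theorem, $(f_t)$ satisfies the recurrence associated with any multiple of $\prod_{\nu\text{ slow}}(w-\nu)$.

Let $a=1-1/m$, and define the polynomial

$$h(w)=\frac{(1-w)\big(1-(aw)^{m^2}\big)}{1-aw}.$$

It has degree at most $m^2$, with $h(0)=1$ and $h(1)=0$. On the unit disc, $|h|\le\frac2{1+a}(1+a^{m^2})\le(1+1/m)^2$.

For $1\le j\le J$, put $P_j(w)=\prod_{\nu\text{ slow}}h(w/\nu^j)$. This polynomial has constant term one and degree at most $m^3$. It is bounded by $e^2$ on $|w|\le e^{-j\alpha}$, so Cauchy's estimate bounds its coefficients by $e^2e^{m^3J\alpha}\le e^3$. Since $P_j(w^j)$ is a multiple of $\prod_{\nu\text{ slow}}(w-\nu)$,

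$$\tfrac12\le|f_{t_0}|\le e^3\sum_{i=1}^{m^3}|f_{t_0+ij}|.$$

Sum over $j$. Each index occurs at most $m^3$ times, and $\|F\|_1\le2$. This gives $J/2\le2e^3m^3\sum_{t<\tau+m^3J}|r_t|$.

## Appendix D: Proof of Theorem 1

*Step 1: Reduction to step responses.* On $\mathcal R_L$, a unit step at link $0$ changes every linearized optimal rate by $\pm1/2$. The price change is $-4\mathbf A^{-T}$ times the rate change, and $\|\mathbf A^{-1}\|=1/(2\sin(\pi/2L))\le L/2$. Hence $\delta_1\le2L^{3/2}$.

Write $\boldsymbol\varepsilon_t^{(L)}$ for the step error on $\mathcal R_L$, and set

$$B=\sup_{L\ge2R+3,\ L\text{ odd}}L^{-3/2}\sum_{t<n}\|\boldsymbol\varepsilon_t^{(L)}\|,\qquad\Gamma=\rho^{-1/m}.$$

By (6), it suffices to prove $B\ge\sqrt\Gamma/(Cm^{11}R)$. We may assume $B<\infty$.

On $\mathcal R_{4R+3}$, at least half of the flows cannot react at $t=0$. Therefore

$$B\ge1/(CR). \tag{14}$$

This settles the case $\Gamma\le C_0m^4$ for any universal $C_0$. From now on, assume $\Gamma>C_0m^4$ with $C_0$ sufficiently large.

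*Step 2: Fourier representation.* For a sequence $(a_l)$, write $\hat a(\theta)=\sum_l(-1)^la_le^{-\mathrm il\theta}$. On $\mathcal R_L$ this is well defined when $e^{\mathrm iL\theta}=-1$, and $\mathbf A$ acts as multiplication by $1-e^{-\mathrm i\theta}$. By (P3), the linearized algorithm takes the form

$$\hat{\mathbf s}(k)=\mathbf M\hat{\mathbf s}(k-1)+\mathbf b\,\hat c(k),\qquad\hat x(k)=\mathbf g^T\hat{\mathbf s}(k-1)+g_0\,\hat c(k).$$

Here $\mathbf M,\mathbf b,\mathbf g,g_0$ are polynomials in $e^{\pm\mathrm i\theta}$ of degree at most $R$, with real coefficients independent of $L$. The admissible frequencies of all rings together are dense. By (P1) and continuity, $\mathbf M(\theta)$ has spectral radius at most one for every real $\theta$.

Let $K_t$ be the rate response to a unit step at link $0$ when the same linear rule runs on $\mathbb Z$. It is supported on $|l|\le R(t+1)$, and the response on a ring is its periodization. Define

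$$r_t(\theta)=1-(1-e^{-\mathrm i\theta})\hat K_t(\theta).$$

At $\theta=\pi/L$, condition (P2) says that

$$g_0+\mathbf g^T(\mathbf I-\mathbf M)^{-1}\mathbf b=(1-e^{-\mathrm i\theta})^{-1}. \tag{15}$$

Thus $r_t=(1-e^{-\mathrm i\theta})\,\mathbf g^T\mathbf M^t(\mathbf I-\mathbf M)^{-1}\mathbf b$, which has the form required by Lemma 3. Moreover, $r_t=(1-e^{-\mathrm i\theta})\hat\varepsilon_t^{(L)}(\theta)$, so $|r_t|\le\theta\sqrt L\|\boldsymbol\varepsilon_t^{(L)}\|$. It follows that

$$B\ge\frac\theta{\pi^2}\sum_{t<n}|r_t(\theta)|\qquad(\theta=\pi/L). \tag{16}$$

*Step 3: Choice of the ring.* The right side of (15) is unbounded as $L\to\infty$, so $1$ is an eigenvalue of $\mathbf M(0)$. At most $m-1$ decay rates of $\mathbf M(0)$ are therefore nonzero. One of the $m$ intervals $(\rho^{j/m},\rho^{(j-1)/m})$, $1\le j\le m$, contains no decay rate. Call it $(\gamma_-,\gamma_+)$, so that $\gamma_-\ge\rho$ and $\gamma_+=\Gamma\gamma_-\le1$.

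Choose an odd $L$ with $\theta=\pi/L\in[\theta_0/2,\theta_0]$, where $\theta_0$ is given by (7). Then $L\ge2R+3$. By Lemma 2, we may use Lemma 3 with

$$\alpha=12m\gamma_-,\qquad\alpha'=\gamma_+/(20m),\qquad J=\lfloor1/(12m^4\gamma_-)\rfloor .$$

Its parameter $\tau$ is at most $Cm^3/\gamma_+$. For large $C_0$ we have $\alpha<\alpha'$, $J\ge1$ and $\tau+m^3J\le n$.

*Step 4: Two cases.* Suppose first that $\sum_{t<\tau}|r_t(\theta)-1|\le\tau/8$. Then (8) and (16) give

$$B\ge\frac{\theta_0}{Cm^7\gamma_-}\ge\frac{\sqrt\Gamma}{Cm^{11}R}.$$

Otherwise, $\tau/8<\theta\sum_{t<\tau}\|K_t\|_1$. We bound this sum using a second ring, of length $L_1=2R\tau+3$. For $t<\tau$, the response $K_t$ fits on that ring without overlap, so $\|K_t\|\le\|\boldsymbol\varepsilon_t^{(L_1)}\|+\sqrt{L_1}/2$. By the Cauchy–Schwarz inequality and (14),

$$\sum_{t<\tau}\|K_t\|_1\le BL_1^2+\tau L_1/2\le CBR^2\tau^2 .$$

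Hence $B\ge1/(CR^2\tau\theta_0)\ge\sqrt\Gamma/(CR)$. Both cases give the required bound.

## Appendix E: Proof of Theorem 2

*Step 1: The closed loop.* Near the optimum, the projection is inactive and the flows' responses are $C^1$. A nearby fixed point of (10)–(11) has $\mathbf u=\mathbf 0$, which gives (P2). Condition (P3) holds with $R=1$.

Put $\sigma=(z-1)/(z+1)$ and

$$F(\sigma)=\frac1m\Big(1+\sum_{j=1}^{m-1}\frac1{\sigma+p_j}\Big).$$

We have $1/\sigma-1=2/(z-1)$ and

$$\frac1{\sigma(\sigma+p)}-\frac1{1+p}=\frac2{z-1}\Big(\frac{2+p}{(1+p)^2}+\frac{2}{(1+p)^3\big(z-\frac{1-p}{1+p}\big)}\Big).$$

These identities show that the transfer function from $u_l$ to $\lambda_l$ is $G=\frac12\big(F(\sigma)/\sigma-F(1)\big)$.

In the linearized system, $\mathbf u=\mathbf H(\boldsymbol\lambda^*-\boldsymbol\lambda)$. Since $\|\mathbf W\|\le1$, the rate error is at most $\|\mathbf H^{1/2}(\boldsymbol\lambda^*-\boldsymbol\lambda)\|$. For an eigenvalue $\mu\in(0,1]$ of $\mathbf H$, set

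$$\nu=\frac\mu{2-\mu F(1)}\in[\mu/2,\mu],\qquad D(\sigma)=\sigma+\nu F(\sigma).$$

The transfer function $S$ from $\lambda^*$ to $\lambda^*-\lambda$ in this mode, and its step response $h_t(\mu)$, satisfy

$$S=\frac1{1+\mu G}=\frac{2\nu}\mu\frac\sigma{D},\qquad\sum_{t\ge0}h_t(\mu)z^{-t}=\frac\nu\mu\frac{1+\sigma}{D}. \tag{17}$$

The characteristic polynomial of the mode is $(z-1)\prod_{j=1}^{m-1}\big(z-\frac{1-p_j}{1+p_j}\big)\cdot(1+\mu G)$. It is nonzero at $z=\pm1$. It has no other zero in $|z|\ge1$, because $\mathrm{Re}\,D>0$ when $\mathrm{Re}\,\sigma\ge0$. This proves (P1).

*Step 2: Frequency estimates.* On $\sigma=\mathrm i\omega$ we have $|\mathrm{Im}\,F|\le1/|\omega|$ and $|F'|\le1/\omega^2$. Also

$$\mathrm{Re}\,D\ge\frac{\nu p_j}{m(p_j^2+\omega^2)}\ \ (0\le j<m),\qquad|D|\ge\tfrac34|\omega|\ \ \text{if }|\omega|\ge2\sqrt\nu. \tag{18}$$

Since $1/D$ is analytic in the closed right half-plane and equals $1/\sigma+\mathcal O(\sigma^{-2})$ at infinity, contour integration gives

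$$\int_{\mathbb R}\frac{\mathrm{Re}\,D}{|D|^2}\,d\omega=\pi. \tag{19}$$

For $1\le i<m$, let band $i$ consist of the modes with $p_i^2<\nu\le p_{i-1}^2$. Let band $m$ consist of those with $\rho p_{m-1}<\nu\le p_{m-1}^2$. We claim that in band $i$,

$$\nu\int\frac{d\omega}{|D|^2}\le Cm\,p_{i-1},\qquad\nu p_i^2\int\frac{|D'|^2}{|D|^4}\,d\omega\le Cm^6p_{i-1}. \tag{20}$$

For the first inequality, use (19) and $\mathrm{Re}\,D\ge\nu/(5mp_{i-1})$ on $|\omega|\le2p_{i-1}$. Elsewhere use $|D|\ge3|\omega|/4$.

For the second, any range on which $|D'/D|\le10m/p_i$ contributes at most $Cm^3p_{i-1}$, by the first inequality. This covers the following ranges.

- If $i=m$, then $|D'|\le2$ and $|D|\ge\rho/(5m)$ for all $\omega$.
- If $i<m$ and $|\omega|\ge2\sqrt\nu$, then $|D'|\le5/4$ and $|D|\ge p_i$.
- If $i<m$ and $p_i\le|\omega|\le2\sqrt\nu$, then $|D'|\le5\nu/\omega^2$ and $\mathrm{Re}\,D\ge\nu p_i/(2m\omega^2)$.

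It remains to consider $i<m$ and $|\omega|\le p_i$. There (18) gives $|D|\ge\sqrt\nu/(2m)\ge|\omega|/(2m)$, so $\nu|F|\le3m|D|$. The summands of $F$ lie in one quadrant, so the sum of their moduli is at most $\sqrt2$ times the modulus of their sum. This gives $|F'|\le2m|F|^2$, and hence $|D'|/|D|^2\le22m^3/\nu$. The range contributes at most $Cm^6p_i^3/\nu\le Cm^6p_i$, which proves (20).

*Step 3: Time domain estimates.* Apply Parseval's identity to (17), with $z=e^{\mathrm i\varphi}$ and $\omega=\tan(\varphi/2)$. We obtain

$$\sum_th_t^2\le\frac1\pi\int\frac{d\omega}{|D|^2},\qquad\sum_tt^2h_t^2\le\frac1{4\pi}\int\frac{|D-(1+\sigma)D'|^2}{|D|^4}(1+\omega^2)\,d\omega.$$

For $|\omega|\ge2$, the quantity $D-(1+\sigma)D'=\nu F-1-\nu(1+\sigma)F'$ has modulus at most $3$. By (18), this range contributes at most $C$ to the second integral. On $|\omega|\le2$ we use (20). In band $i$, the result is

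$$\mu\sum_t(1+p_i^2t^2)\,h_t(\mu)^2\le Cm^6p_{i-1}.$$

Let $\mathbf a$ lie in the span of the eigenvectors in band $i$. Since $\sum_t(1+p_i^2t^2)^{-1}\le3/p_i$, the Cauchy–Schwarz inequality gives

$$\sum_t\|\mathbf H^{1/2}h_t(\mathbf H)\mathbf a\|\le Cm^3\sqrt{p_{i-1}/p_i}\,\|\mathbf a\|=Cm^3\rho^{-1/(2m)}\|\mathbf a\|.$$

An increment of the linearized optimal price $-\mathbf H^{-1}\boldsymbol\xi(k)$ has expected norm at most $\rho\delta_1$. By (5), the $m$ bands together contribute at most $Cm^4\rho^{1-1/(2m)}$ to $\mathcal G$.

*Step 4: The remaining modes.* Suppose $\nu\le\rho p_{m-1}$. From $|F|\le1/p_{m-1}$ and (18), we get $|\sigma/D|\le1+5m$ on $|\omega|\le2p_{m-1}$, and $|\sigma/D|\le4/3$ elsewhere. Thus on the unit circle,

$$\sqrt\mu\,|S|\le12m\sqrt{2\rho p_{m-1}}\le Cm\rho^{1-1/(2m)}.$$

Since $S$ vanishes at $z=1$, we may subtract the optimal price of one fixed channel state from the input. The input is then stationary and has norm at most $\delta_1$. Its spectral representation bounds the root-mean-square error in these modes by $Cm\rho^{1-1/(2m)}\delta_1$. Adding this to Step 3 proves (12).

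## Appendix F: Proof of Theorem 3

By [13], for every even $L\ge4$ there is a $3$-regular bipartite multigraph on $L$ vertices whose adjacency eigenvalues, apart from one copy each of $\pm3$, lie in $[-2\sqrt2,2\sqrt2]$. Take its vertices as links and its edges as two-link flows. Add one flow that uses only link $0$.

Let $U_f(x)=a_fx-4(x-1)^2$, where $a_f$ is the number of links used by flow $f$, and let $\bar{\mathbf c}=\mathbf A\mathbf 1$. All optimal rates and prices equal one, and

$$\mathbf W=\mathbf I/8,\qquad\mathbf H=(\mathbf Q+\mathbf e_0\mathbf e_0^T)/8.$$

Here $\mathbf e_0$ is the coordinate vector of link $0$, and $\mathbf Q$ is $3\mathbf I$ plus the adjacency matrix. The kernel of $\mathbf Q$ is spanned by the $\pm1$ bipartition vector $\mathbf v$, normalized by $v_0=1$. Its other eigenvalues lie in $[3-2\sqrt2,6]$.

For any $\mathbf a$, let $\mathbf a_\perp$ be its component orthogonal to $\mathbf v$. Then

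$$8\,\mathbf a^T\mathbf H\mathbf a\ge(3-2\sqrt2)\|\mathbf a_\perp\|^2+a_0^2. \tag{21}$$

The component along $\mathbf v$ has norm at most $\sqrt L(|a_0|+\|\mathbf a_\perp\|)$. Hence $\|\mathbf H^{-1}\|\le CL$, and the network is regular.

The excess load vanishes at the operating point, so only the value of $\boldsymbol\Lambda$ there enters the linearization. Stability means that $\boldsymbol\Lambda^{-1}-\mathbf H/2$ is positive definite. If $\mathbf a$ is supported on one group, then $\|\mathbf a_\perp\|^2\ge\|\mathbf a\|^2/2$. By (21), the eigenvalues of every diagonal block of $\boldsymbol\Lambda^{-1}$ are at least $1/C$. Therefore $\|\boldsymbol\Lambda\|\le C$.

A unit step at link $0$ changes the optimal prices by $-\mathbf y$, where $\mathbf y=\mathbf H^{-1}\mathbf e_0=8\mathbf v$. It raises the rate of the added flow by one and leaves the other rates unchanged. Thus $\delta_1\le9\sqrt L$ and $\mathbf y^T\mathbf H\mathbf y=8$.

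The matrix $\boldsymbol\Lambda\mathbf H$ is self-adjoint for the inner product defined by $\mathbf H$. Let $w$ be its spectral probability measure for the vector $\mathbf y/\sqrt8$. Then $\|\boldsymbol\varepsilon_t\|^2=\int(1-\kappa)^{2t}\,dw(\kappa)$. Since $2\le\rho L\le3$,

$$\int\frac\rho{\kappa+\rho}\,dw(\kappa)=\frac\rho8\,\mathbf y^T(\boldsymbol\Lambda+\rho\mathbf H^{-1})^{-1}\mathbf y\ge\frac1{C_1}$$

for a universal $C_1\ge1$. It follows that $w((0,2C_1\rho])\ge1/(2C_1)$. Consequently, $\|\boldsymbol\varepsilon_t\|\ge1/C$ for all integers $0\le t\le1/(4C_1\rho)$. Inequality (6) now gives $\mathcal G\ge1/(C\sqrt L)\ge\sqrt\rho/C$.

Finally, $\boldsymbol\Lambda=\mathbf I$ is the case $m=1$ of Theorem 2. For $\boldsymbol\Lambda=\mathbf H^{-1}$ we have $\boldsymbol\varepsilon_t=\mathbf 0$ for $t\ge1$, so (5) gives $\mathcal G\le\rho$.
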